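\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,noend,nosemicolon]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\alg}{\texttt{CascadeRootMOSS}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\title{Minimax Regret for Cascading Bandits up to a Constant,\\ for Every List Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cascading bandit, a learner displays $K$ of $L$ items in each of $n$ rounds and observes the first one that attracts the user. The minimax regret is known to be $\sqrt{nL}$ up to logarithmic factors when $K \leq L/4$, and a lower bound of order $\sqrt{n(L-K)}$ was conjectured for longer lists. We prove that for all $n$ and all $K<L$, the minimax regret is within absolute constants of
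\[
\frac{L-K}{L} \min \left\{ n , \sqrt{ n L \left( 1 + \log \frac{L}{L-K} \right) } \right\} .
\]
This removes every logarithmic factor from the best known bounds for short lists and disproves the conjecture for long ones. More generally, if the best list is clicked with probability at most $q$, the same formula holds with $qn$ in place of $n$. One algorithm attains it for all $q$ simultaneously, by adding a \texttt{MOSS}-style bonus to the square root of each empirical mean.
\end{abstract}

\section{Introduction} \label{secIntro}

The cascade model \citep{craswell} is a basic description of how people read a ranked list. Each item $e \in [L] = \{1,\ldots,L\}$ attracts the user independently with probability $\bar{w}(e)$. Shown $K$ items, the user reads from the top, and the session ends with a click as soon as an attractive item is reached. In the bandit version \citep{kveton,combes}, the vector $\bar{w}$ must be learned over $n$ such sessions, and items placed below the click reveal nothing. The regret is the expected number of clicks lost relative to the best list.

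This paper concerns the minimax regret for unstructured $\bar{w}$, the so-called tabular case. The closest work is that of \citet{vial}, who found that the hard instances have means of order $1/K$ and that confidence bounds must exploit the resulting small variance. They proved an $O(\sqrt{nL}\log^2 n)$ upper bound, and an $\Omega(\sqrt{nL})$ lower bound when $L/K \in \{4,5,\ldots\}$ and $n \geq L$. As Table \ref{tabSummary} shows, other work has smaller logarithmic factors \citep{liu22}, or avoids $\log n$ at the price of a polynomial factor in $K$ and an instance-dependent factor \citep{ye}.

Two questions remain. First, \textit{is any logarithm necessary?} For $K=1$ the answer is no \citep{audibert}, but for larger $K$ the regret is nonlinear in $\bar{w}$, and the amount of feedback depends on the unknown instance. Second, \textit{what happens as $K$ approaches $L$?} The regret vanishes at $K=L$, so the rate $\sqrt{nL}$ must eventually break down. \citet[Remark 2]{vial} conjectured a lower bound of $\Omega(\sqrt{n(L-K)})$ in this regime. We answer both questions.

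\begin{table}[t]
\centering
\caption{Gap-free bounds for tabular cascading bandits. Here $M = L-K$, $\ell = 1+\log(L/M)$, and $q \leq 1$ bounds the optimal click probability. Appendix \ref{appRelated} discusses further work.} \label{tabSummary}
\smallskip
\begin{tabular}{lcc}
\toprule
{\bf Paper} & {\bf Upper bound} & {\bf Lower bound} \\ \midrule
\citet{zhong} & $\tilde{O}(\sqrt{nLK})$ & $\Omega(\sqrt{nL/K})^*$ \\
\citet{vial} & $O(\sqrt{nL}\log^2 n)$ & $\Omega(\sqrt{nL})^*$ \\
\citet{liu22} & $O(\sqrt{nL \log K \log n})^\dag$ & none \\
\citet{ye}, $K \leq L/2$ & $O(\sqrt{nLK} \log (K) / p^*)^\ddag$ & none \\
\citet{ye}, $K > L/2$ & $O(M\sqrt{n \log K \log M} / p^*)^\ddag$ & none \\
This paper, all $n$, $K$, $L$, $q$ & \multicolumn{2}{c}{$\Theta\big( \frac{M}{L} \min \{ qn , \sqrt{qnL\ell} \} \big)$ \ (Theorems \ref{thmLower} and \ref{thmUpper})} \\ \bottomrule
\end{tabular}

\smallskip
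\parbox{0.9\textwidth}{\footnotesize $^*$Requires $L/K$ and $n$ to be large enough. $^\dag$Leading term only. $^\ddag p^*$ is the smallest probability that a list is examined in full, which can be arbitrarily small.}
\end{table}

\subsection{Main contributions}

Throughout, we write
\begin{equation} \label{eqRate}
M = L-K , \qquad \ell = 1 + \log (L/M) , \qquad \rho(x) = \frac{M}{L} \min \left\{ x , \sqrt{x L \ell} \right\} .
\end{equation}

{\bf Minimax regret.} We show that the minimax regret is $\Theta(\rho(n))$, with absolute constants and no conditions on $n$, $L$, or $K<L$ (Corollary \ref{corMinimax}). For $K \leq L/2$ and $n \geq L$, this is $\Theta(\sqrt{nL})$, so no logarithm is needed. For $K > L/2$ and $n \geq L\ell$, it is $\Theta(M\sqrt{n\ell/L})$. The latter equals the conjectured rate times $\sqrt{M\ell/L}$, a factor that tends to zero as $K/L \rightarrow 1$. Hence the conjecture is false.

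{\bf Adaptivity to the click-through rate.} Our algorithm, \alg, has regret $O(\rho(qn))$ on any instance whose best list is clicked with probability $q$, and it does not need to know $q$ (Theorem \ref{thmUpper}). No policy improves on this by more than a constant, even if it is told $q$ and observes every displayed item (Theorem \ref{thmLower}).

{\bf Discussion.} The case $K = L-1$ shows how different long lists are. For large $n$, the minimax regret is then $\Theta(\sqrt{n \log (L) / L})$. It \textit{decreases} with the number of items, and it contains a logarithm that no algorithm can remove.

\subsection{Where does the rate come from?} \label{secIntuition}

The following calculation is only motivation. Suppose the optimal items have mean $p$ and the others have mean $p-\Delta$. Each wrongly displayed item costs about $\Delta (1-p)^{K-1}$ per round, so the interesting range is $p \approx q/K$ with $q \leq 1$.

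For short lists, the learner can afford about $nK/L$ observations per item. It therefore cannot resolve gaps below $\Delta = \sqrt{pL/(nK)}$. With $K$ mistakes per round, the regret is $nK\Delta = \sqrt{qnL}$.

For long lists, almost every item is observed about $n$ times, and the task is to find the $M$ items that should be left out. These must stand out from the random fluctuations of the other $K$, which requires a gap of $\Delta = \sqrt{p\ell/n}$. At most $M$ mistakes fit in one list, so the regret is $nM\Delta \approx M\sqrt{qn\ell/L}$. One might hope to build a harder instance in which only $2M$ items are in doubt and their means are near $1/M$, which would suggest $\sqrt{nM}$. But all other displayed items would then have means at least $1/M$, and mistakes would be discounted by about $\exp(-K/M)$.

\section{Preliminaries} \label{secModel}

We mostly use the notation of \citet{vial}. Fix integers $n \geq 1$ and $1 \leq K < L$ and a vector $\bar{w} \in [0,1]^L$. The variables $\mbf{w}_t(e) \sim \text{Bernoulli}(\bar{w}(e))$ are independent across rounds $t$ and items $e$. In round $t$, the learner displays a list $\mbf{A}_t = (\mbf{a}_1^t,\ldots,\mbf{a}_K^t)$ of distinct items and sees the click position $\mbf{C}_t = \inf\{k : \mbf{w}_t(\mbf{a}_k^t) = 1\}$, which is $\infty$ if there is no click. The items in positions $1,\ldots,\min\{\mbf{C}_t,K\}$ are \textit{examined}. We let $\mbf{T}_t(e)$ count the examinations of $e$ in the first $t$ rounds and let $\hat{\mbf{w}}_s(e)$ be the average of its first $s$ observed values. Lists are treated as sets when their order is irrelevant.

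A \textit{policy} $\pi$ selects $\mbf{A}_t$ from past observations and an independent random seed. It is \textit{deterministic} if it ignores the seed. Let $f(A) = \prod_{e \in A} (1-\bar{w}(e))$ be the probability that $A$ receives no click, and let $A^*$ consist of $K$ items with the largest means. The optimal click probability and the regret are
\[
q(\bar{w}) = 1 - f(A^*) , \qquad R_{\pi,\bar{w}}(n) = \E_{\pi,\bar{w}} \left[ \sum_{t=1}^n r(\mbf{A}_t) \right] , \quad \text{where} \quad r(A) = f(A) - f(A^*) .
\]
Logarithms are natural, $x_+ = \max\{x,0\}$, and $\log_+ x = (\log x)_+$.

\section{Results} \label{secResults}

We begin with the lower bound.

\begin{thm} \label{thmLower}
For any $q \in (0,1]$ and any policy $\pi$, there is a vector $\bar{w}$ with $q(\bar{w}) \leq q$ and $R_{\pi,\bar{w}}(n) \geq \rho(qn)/640$. This remains true if $\pi$ observes $\mbf{w}_t(e)$ for every $e \in \mbf{A}_t$.
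\end{thm}

The matching policy is Algorithm \ref{algMain}. It ranks items by the index
\begin{equation} \label{eqIndex}
\mbf{U}_t(e) = \sqrt{\hat{\mbf{w}}_{\mbf{T}_{t-1}(e)}(e)} + b(\mbf{T}_{t-1}(e)) , \quad \text{where} \quad b(s) = 2\sqrt{\frac{\log_+(H/s)}{s}} , \quad H = \frac{nK}{M} ,
\end{equation}
and $\mbf{U}_t(e) = \infty$ if $\mbf{T}_{t-1}(e) = 0$. The form of the bonus comes from \texttt{MOSS} \citep{audibert}. Adding it to the square root of the empirical mean makes the index variance-aware. When $K > L/2$, the index is used only after a warm-up, which rotates the omitted items and ends after a fixed number of \textit{clicks}. All ties are broken by item label.

\begin{algorithm}[ht]
\caption{\alg} \label{algMain}
\KwIn{horizon $n$, offset $\xi \in [L]$}

Set $B = \lceil 20 L \ell \rceil$ if $M < K$, and $B = 0$ otherwise

\For{$t = 1,\ldots,n$}{

\eIf{fewer than $B$ clicks have occurred}{

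{\bf Warm-up:} omit the $M$ items congruent to $\xi + (t-1)M+1, \ldots , \xi + tM$ modulo $L$, and let $\mbf{A}_t$ list the others in nondecreasing order of $\mbf{T}_{t-1}(e)$

}{

{\bf Main phase:} let $\mbf{A}_t$ list the $K$ items with the largest indices \eqref{eqIndex}, in order of index

}

Display $\mbf{A}_t$, observe $\mbf{C}_t$, and update the counts and means of the examined items
}
\end{algorithm}

\begin{thm} \label{thmUpper}
Let $\pi$ be Algorithm \ref{algMain} with $\xi$ drawn uniformly from $[L]$. There is an absolute constant $C$ such that, for every $\bar{w} \in [0,1]^L$,
\[
R_{\pi,\bar{w}}(n) \leq C \rho ( q(\bar{w}) n ) .
\]
If $\xi$ is fixed, so that $\pi$ is deterministic, the bound holds with an additional term $q(\bar{w})$.
\end{thm}

\begin{cor} \label{corMinimax}
For all $n \geq 1$, $1 \leq K < L$, and $q \in (0,1]$,
\[
\inf_\pi \sup_{\bar{w} : q(\bar{w}) \leq q} R_{\pi,\bar{w}}(n) = \Theta ( \rho(qn) ) .
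\]
Over deterministic policies, the value is $\Theta(q + \rho(qn))$. All implied constants are absolute.
\end{cor}
\begin{proof}
Since $\rho$ is increasing, the theorems give everything except the lower bound $q$ for deterministic policies. For that, give mean $q$ to an item missing from the first list and mean $0$ to all others.
\end{proof}

\begin{rem}
If $n \geq L/M$, then $\rho(qn) \geq \min\{q,\sqrt{qM\ell}\} = q$, so the two rates in Corollary \ref{corMinimax} agree. In particular, neither the removal of logarithms nor the failure of the conjecture depends on allowing randomization.
\end{rem}

\begin{rem}
The horizon need not be known. Restart the randomized algorithm with horizons $1,2,4,\ldots$. Because $\rho(x)/\sqrt{x}$ is nondecreasing, $\sum_{i \geq 0 : 2^i \leq n} \rho(q2^i) \leq 4\rho(qn)$, so only the constant changes. Our proof gives $C = 48000$, which we have not tried to optimize.
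\end{rem}

\section{Overview of the analysis} \label{secAnalysis}

This section outlines the arguments, which are given in full in Appendices \ref{appNotes}--\ref{appLower}.

{\bf Theorem \ref{thmUpper} proof.} Let $W$ be the sum of the $K$ largest means and $\nu = \sqrt{W/K}$. If $e$ is displayed in place of an optimal item $e^*$ and $\delta = \sqrt{\bar{w}(e^*)} - \sqrt{\bar{w}(e)}$, then
\[
\bar{w}(e^*) - \bar{w}(e) \leq 2\nu\delta + \delta^2 .
\]
After $s$ observations of $e$, we expect $\delta$ to be at most about $b(s)$. The linear term can then be summed as in the analysis of \texttt{MOSS}. Three obstacles remain.

First, summing the quadratic term produces $\sum_s b(s)^2 \approx \log^2 H$. We avoid this by looking at the smallest index in the displayed list. If it is at most $10\nu$, we call the round \textit{low}. In low rounds $\delta = O(\nu)$ unless $e^*$ is underestimated, so the linear term absorbs the quadratic one. In the remaining \textit{high} rounds, at least half of the displayed items are badly overestimated at once. We spread the entire regret of the round over these $K/2$ items and do not linearize at all.

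Second, $\nu$ is too large when $W \gg 1$. Here we use the nonlinearity of the regret. If the displayed means are close to the optimal ones on the square root scale, each mistake is discounted by $\exp(-W/4)$. If they are far, then $\sum \delta^2 \geq W/4$, although the regret of a round is at most $1$. In both cases we gain enough to cancel the growth of $\nu$. Lemma \ref{lemDecomp} contains these two steps.

Third, the above bounds the cost of high rounds by a quantity proportional to $L$, whereas long lists require $M$. The warm-up fixes this. It costs only $O(M\ell)$, and because the least observed items go first, it gives every item about $L\ell/W$ observations. Either this makes high rounds rare, or the horizon is so long that their cost was negligible anyway.

{\bf Theorem \ref{thmLower} proof.} We form $\min\{K,M\}$ groups of items with means near $q/(4K)$ and hide one special item in each. For short lists, it is slightly better than the others, and the argument is that of \citet{toprank} as adapted by \citet{vial}. For long lists, it is slightly worse, and a second moment bound on the likelihood ratio yields the factor $\sqrt{\ell}$.

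\section{Conclusion}

We determined the minimax regret of tabular cascading bandits up to absolute constants, as a function of the horizon, the number of items, the list length, and a bound on the optimal click probability. The constants are large, and we make no claim about empirical performance. Natural next steps are to obtain the same rate together with optimal gap-dependent regret, and to find an equally precise description for linearly parameterized means, which we have not addressed.

\begin{thebibliography}{99}
\small

\bibitem[Audibert and Bubeck(2009)]{audibert} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \textit{COLT}, 2009.

\bibitem[Choi et~al.(2025)]{choi} H. Choi, J. Lee, and M. Oh. True impact of cascade length in contextual cascading bandits. \textit{NeurIPS}, 2025.

\bibitem[Combes et~al.(2015)]{combes} R. Combes, S. Magureanu, A. Proutiere, and C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. \textit{SIGMETRICS}, 2015.

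\bibitem[Craswell et~al.(2008)]{craswell} N. Craswell, O. Zoeter, M. Taylor, and B. Ramsey. An experimental comparison of click position-bias models. \textit{WSDM}, 2008.

\bibitem[Hu and Ghuge(2026)]{hu} T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

\bibitem[Koolen et~al.(2010)]{koolen} W. Koolen, M. Warmuth, and J. Kivinen. Hedging structured concepts. \textit{COLT}, 2010.

\bibitem[Kveton et~al.(2015)]{kveton} B. Kveton, C. Szepesv\'ari, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. \textit{ICML}, 2015.

\bibitem[Lattimore et~al.(2018)]{toprank} T. Lattimore, B. Kveton, S. Li, and C. Szepesv\'ari. TopRank: A practical algorithm for online stochastic ranking. \textit{NeurIPS}, 2018.

\bibitem[Lattimore and Szepesv\'ari(2020)]{book} T. Lattimore and C. Szepesv\'ari. \textit{Bandit Algorithms}. Cambridge University Press, 2020.

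\bibitem[Liu et~al.(2018)]{ucboost} F. Liu, S. Wang, S. Buccapatnam, and N. Shroff. UCBoost: A boosting approach to tame complexity and optimality for stochastic bandits. \textit{IJCAI}, 2018.

\bibitem[Liu et~al.(2022)]{liu22} X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. \textit{NeurIPS}, 2022.

\bibitem[Liu et~al.(2023)]{liu23} X. Liu, J. Zuo, S. Wang, J. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. \textit{ICML}, 2023.

\bibitem[M\'enard and Garivier(2017)]{menard} P. M\'enard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \textit{ALT}, 2017.

\bibitem[Qin et~al.(2023)]{qin} H. Qin, K.-S. Jun, and C. Zhang. Kullback-Leibler Maillard sampling for multi-armed bandits with bounded rewards. \textit{NeurIPS}, 2023.

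\bibitem[Vial et~al.(2022)]{vial} D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant. Minimax regret for cascading bandits. \textit{NeurIPS}, 2022. arXiv:2203.12577.

\bibitem[Wang and Chen(2017)]{wang} Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \textit{NeurIPS}, 2017.

\bibitem[Ye et~al.(2025)]{ye} Z. Ye, R. Wang, X. Liu, and S. Li. Near-optimal regret for efficient stochastic combinatorial semi-bandits. arXiv:2508.06247, 2025.

\bibitem[Zhong et~al.(2021)]{zhong} Z. Zhong, W. C. Cheung, and V. Tan. Thompson sampling algorithms for cascading bandits. \textit{JMLR}, 2021.

\bibitem[Zhuo and Nagarajan(2026)]{zhuo} Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

\bibitem[Zimmert et~al.(2019)]{zimmert} J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. \textit{ICML}, 2019.

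\end{thebibliography}

\appendix

\section{Details on related work} \label{appRelated}

{\bf Cascading and related feedback.} Pairing each displayed suboptimal item with a missing optimal item goes back to \citet{kveton}. Weighting errors by examination probabilities, and converting these weights into observation counts, follows \citet{wang} and \citet{liu23}. The latter paper and \citet{choi} treat contextual models, with bounds that contain logarithmic factors. \citet{hu} and \citet{zhuo} use Hellinger distance to analyze general monotone probing problems. Their guarantees are optimal only up to logarithms; the former is $O(\sqrt{nL}\log^{3/2}(nL))$ in our notation.

{\bf Long lists.} For adversarial semi-bandits with additive losses and $K > L/2$, \citet{zimmert} showed that the minimax regret is $\Theta(M\sqrt{n\log(L/M)})$. Their lower bound passes to the omitted set and applies a result of \citet{koolen}. We borrow the idea of passing to the omitted set, and our factor $\ell$ has the same origin. Their upper bound uses feedback on all displayed items and exceeds ours by a factor of order $\sqrt{L}$.

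{\bf Index policies.} The peeling argument and the underestimation variable in Claim \ref{clmIndex} are standard for \texttt{MOSS} (\citealp{audibert}; \citealp[Chapter 9]{book}), and \citet{ye} use them for combinatorial actions. \citet{menard} combine a \texttt{MOSS}-style exploration rate with relative entropy, and Hellinger-type indices appear in \citet{ucboost}. For $K=1$, \citet{qin} obtain regret $O(\sqrt{q(1-q)nL\log L} + L \log n)$, where $q$ is the best mean. That bound has logarithmic factors, but unlike ours it also improves as $q \rightarrow 1$.

\section{Notes on proofs} \label{appNotes}

Appendix \ref{appGeneral} bounds the regret of a single round, Appendix \ref{appUpper} deduces Theorem \ref{thmUpper}, and Appendix \ref{appLower} proves Theorem \ref{thmLower}. In the first two, we fix $\bar{w}$ and set
\[
q = q(\bar{w}) , \qquad v(e) = \sqrt{\bar{w}(e)} , \qquad W = \sum_{e \in A^*} \bar{w}(e) , \qquad \nu = \sqrt{W/K} \leq 1 .
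\]
We assume $W > 0$, since otherwise the regret is zero. The inequality $1+x \leq \exp(x)$ and the union bound give
\begin{equation} \label{eqQW}
\frac{W}{1+W} \leq 1 - \exp(-W) \leq q \leq \min\{1,W\} \leq \frac{2W}{1+W} .
\end{equation}
For a list $A$, let $p_A(e)$ be the probability that $e$ is examined when $A$ is displayed, so $p_A(e) = 0$ for $e \notin A$. For $e \in A$ it is the product of $1-\bar{w}(e')$ over the items $e'$ that precede $e$. Hence
\begin{equation} \label{eqExam}
f(A) \leq f(A \setminus \{e\}) \leq p_A(e) \quad \forall\ e \in A .
\end{equation}
Finally, $\sigma_A$ denotes the increasing bijection from $A \setminus A^*$ to $A^* \setminus A$.

\section{General one-round regret decomposition} \label{appGeneral}

The following lemma is deterministic and applies to any index rule.

\begin{lem} \label{lemDecomp}
Let $U : [L] \rightarrow [0,\infty]$, let $A$ list $K$ items with the largest values of $U$, and let $\theta = \min_{e \in A} U(e)$. Define $y(e) = (U(e)-v(e))_+$, $\bar{y}(e) = \min\{y(e),1\}$, and $z(e) = (v(e)-U(e))_+$. For $\kappa \in (0,1]$, let
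\[
S(\kappa) = \nu \sum_{e \in A \setminus A^*} \min\{p_A(e),\kappa\} \big( \bar{y}(e) + z(\sigma_A(e)) \big) .
\]
\begin{enumerate}
\item[(i)] If $\theta > 10\nu$, then $\displaystyle r(A) \leq \frac{2q}{K} \sum_{e \in A} p_A(e) \ind ( y(e) > 8\nu )$.
\item[(ii)] If $\theta \leq 10\nu$, then $\displaystyle r(A) \leq 66 \, S(\exp(-W/4)) + \frac{160}{1+W} S(1) + 16 \sum_{e^* \in A^*} z(e^*)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $f(A) \leq 1$, we always have
\begin{equation} \label{eqCrude}
r(A) \leq f(A) - f(A) f(A^*) = q f(A) .
\end{equation}
For (i), the means in $A$ sum to at most $W$, so at least $K/2$ items of $A$ satisfy $v(e) \leq \sqrt{2}\nu$. Each of them has $y(e) \geq \theta - \sqrt{2}\nu > 8\nu$. By \eqref{eqExam}, the sum in (i) is therefore at least $Kf(A)/2$, and \eqref{eqCrude} applies.

For (ii), take $e \in A \setminus A^*$, and write $e^* = \sigma_A(e)$ and $\delta(e) = v(e^*) - v(e) \in [0,1]$. We have $U(e^*) \leq \theta \leq U(e)$, so $\delta(e) \leq z(e^*) + \theta - v(e) \leq z(e^*) + \min\{y(e),10\nu\}$. Because $\delta(e) \leq 1$, we may replace $y$ by $\bar{y}$ in this bound. It follows that
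\begin{equation} \label{eqDelta}
\delta(e) \leq z(e^*) + \bar{y}(e) , \qquad \delta(e)^2 \leq 2 z(e^*)^2 + 20 \nu \bar{y}(e) .
\end{equation}
Let $D^2 = \sum_{e \in A \setminus A^*} \delta(e)^2$. We consider two cases.

First suppose $D^2 \geq W/4$. Then \eqref{eqCrude} and \eqref{eqQW}, followed by \eqref{eqDelta} and \eqref{eqExam}, give
\[
r(A) \leq \frac{8 f(A) D^2}{1+W} \leq \frac{160}{1+W} S(1) + 16 \sum_{e^* \in A^*} z(e^*)^2 .
\]

Now suppose $D^2 < W/4$. The triangle inequality in $\R^K$ gives $(\sum_{e \in A} \bar{w}(e))^{1/2} \geq \sqrt{W} - D \geq \sqrt{W}/2$. Thus $f(A \setminus \{e\}) \leq \exp(1-W/4)$ for each $e \in A$, and by \eqref{eqExam},
\begin{equation} \label{eqDamp}
f(A \setminus \{e\}) \leq 3 \min \{ p_A(e) , \exp(-W/4) \} .
\end{equation}
Transform $A$ into $A^*$ by replacing each $e \in A \setminus A^*$ with its partner $e^*$, one at a time. Replacements never decrease a mean, so the step for $e$ lowers $f$ by at most $f(A \setminus \{e\}) (\bar{w}(e^*) - \bar{w}(e))$. Moreover, $v(e) \leq \nu$ because $e \notin A^*$, so \eqref{eqDelta} implies
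\[
\bar{w}(e^*) - \bar{w}(e) = 2 v(e) \delta(e) + \delta(e)^2 \leq 22 \nu ( \bar{y}(e) + z(e^*) ) + 2 z(e^*)^2 .
\]
Sum over $e$, using \eqref{eqDamp} for the first term and $f \leq 1$ for the second. This yields $r(A) \leq 66\,S(\exp(-W/4)) + 2\sum_{e^* \in A^*} z(e^*)^2$.
\end{proof}

\section{Proof of Theorem \ref{thmUpper}} \label{appUpper}

We use the standard equivalent construction in which the $i$-th examination of $e$ reveals $\mbf{X}_i(e)$, for an infinite array of independent variables $\mbf{X}_i(e) \sim \text{Bernoulli}(\bar{w}(e))$. Then $\hat{\mbf{w}}_s(e)$ is defined for all $s \geq 1$. We measure overestimation and underestimation by
\[
\mbf{Y}_s(e) = \left( \sqrt{\hat{\mbf{w}}_s(e)} + b(s) - v(e) \right)_+ , \qquad \mbf{Z}(e) = \sup_{s \geq 1} \left( v(e) - \sqrt{\hat{\mbf{w}}_s(e)} - b(s) \right)_+ ,
\]
with $\mbf{Y}_0(e) = \infty$ and $\bar{\mbf{Y}}_s(e) = \min\{\mbf{Y}_s(e),1\}$. When Lemma \ref{lemDecomp} is applied to $U = \mbf{U}_t$, we have $y(e) = \mbf{Y}_{\mbf{T}_{t-1}(e)}(e)$ and $z(e) \leq \mbf{Z}(e)$.

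Let $\mbf{n}_0 \in \{0,\ldots,n\}$ be the number of warm-up rounds. A round $t > \mbf{n}_0$ is \textit{high} if $\min_{e \in \mbf{A}_t} \mbf{U}_t(e) > 10\nu$ and \textit{low} otherwise. The regret equals $R_0 + R_1 + R_2$, where the terms are the expected regret in warm-up, high, and low rounds, respectively. Put
\[
u = \frac{qn}{L\ell} , \qquad \rho = \rho(qn) = M \ell \min \{ u , \sqrt{u} \} .
\]
Note that $\rho \geq M\ell \geq M \geq 1$ when $u > 1$. Lemma \ref{lemWarm} below proves the theorem for $u \leq 1$. For $u > 1$, Lemmas \ref{lemWarm}, \ref{lemHigh}, and \ref{lemLow} bound the regret by $(44 + 504 + 47384)\rho \leq 48000\rho$ for every offset, which completes the proof.

We need three claims, whose proofs are in Appendix \ref{appClaims}.

\begin{clm} \label{clmIndex}
Let $g(y) = 1 + \log_+(Hy^2)$. For each $e \in [L]$, the following hold.
\begin{enumerate}
\item[(i)] For any integer $k \geq 1$, any $x > 0$, and either choice of sign,
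\[
\P \left( \exists\, s \geq k : \pm \big( \sqrt{\hat{\mbf{w}}_s(e)} - v(e) \big) > x \right) \leq \exp(-kx^2) .
\]
\item[(ii)] $\E[\mbf{Z}(e)^2] \leq 8/H$.
\item[(iii)] $\sum_{s \geq 0} \P ( \mbf{Y}_s(e) > y ) \leq 21 g(y)/y^2$ for all $y \in (0,1]$.
\item[(iv)] $\sum_{s \geq 0} \E [ ( \bar{\mbf{Y}}_s(e) - \epsilon )_+ ] \leq 63 g(\epsilon)/\epsilon$ for all $\epsilon > 0$.
\end{enumerate}
\end{clm}

\begin{clm} \label{clmCount}
For each $e \in [L]$ and each measurable $\psi : [0,\infty] \rightarrow [0,\infty)$,
\[
\E \left[ \sum_{t = \mbf{n}_0+1}^n p_{\mbf{A}_t}(e) \psi ( \mbf{Y}_{\mbf{T}_{t-1}(e)}(e) ) \right] \leq \E \left[ \ind(\mbf{n}_0 < n) \sum_{s \geq \mbf{T}_{\mbf{n}_0}(e)} \psi ( \mbf{Y}_s(e) ) \right] .
\]
\end{clm}

\begin{clm} \label{clmCheb}
Let $a > 0$, and let $\mbf{I}_1,\ldots,\mbf{I}_k$ be $\{0,1\}$-valued and adapted to a filtration $\{\mc{G}_i\}$. If $\sum_i \E[\mbf{I}_i | \mc{G}_{i-1}] \leq a/2$ almost surely, then $\P(\sum_i \mbf{I}_i \geq a) \leq 2/a$.
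\end{clm}

\begin{lem} \label{lemWarm}
If $u \leq 1$, the total regret is at most $2\rho$ for a uniform offset and at most $2\rho + q$ for a fixed offset. If $u > 1$, then $R_0 \leq 44\rho$ for every offset.
\end{lem}
\begin{proof}
If $M \geq K$, then $R_0 = 0$. The total regret is at most $qn$, which is at most $2\rho$ when $u \leq 1$. We therefore assume $M < K$.

Fix an order on $A^*$, and let $\gamma(e)$ be the probability that $e$ is the first attractive item of $A^*$ in this order. The corresponding events are disjoint, and $\sum_{e \in A^*} \gamma(e) = q$. The event for $e$ forces a click on any list containing $e$. Thus $1 - f(A) \geq \sum_{e \in A \cap A^*} \gamma(e)$, which means
\[
r(A) \leq \sum_{e \in A^* \setminus A} \gamma(e) .
\]
Let $A_t^\circ$ be the set scheduled for round $t$ by the warm-up rule, whether or not the warm-up is still running. It depends only on $t$ and $\xi$. Each item is missing from at most $\lceil kM/L \rceil$ of the first $k$ such sets, so
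\begin{equation} \label{eqRotate}
\sum_{t=1}^k r(A_t^\circ) \leq q + qkM/L \quad \forall\ k \geq 1 .
\end{equation}
For a uniform offset, each item is missing from $A_t^\circ$ with probability $M/L$, so $\E[r(A_t^\circ)] \leq qM/L$.

Suppose $u \leq 1$, so that $\rho = qnM/L$. By the above, $R_0 \leq \rho$ for a uniform offset and $R_0 \leq \rho + q$ for a fixed one. Each round has conditional click probability at most $q$, and $qn \leq B/2$. Claim \ref{clmCheb} then gives $\P(\mbf{n}_0 < n) \leq 2/B \leq M/L$. Since $r \leq q$, we get $R_1 + R_2 \leq qnM/L = \rho$.

Suppose $u > 1$. The warm-up contains at most $B$ clicks, and their expected number is $q\E[\mbf{n}_0] - R_0$. Using \eqref{eqRotate} with $k = \mbf{n}_0$, we obtain $R_0 \leq 1 + (R_0+B)M/L$. Because $M/L < 1/2$ and $B \leq 21L\ell$, this gives $R_0 \leq 2 + 42M\ell \leq 44\rho$.
\end{proof}

\begin{lem} \label{lemHigh}
If $u > 1$, then $R_1 \leq 504\rho$.
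\end{lem}
\begin{proof}
Lemma \ref{lemDecomp}(i) and Claim \ref{clmCount} imply
\begin{equation} \label{eqHigh}
R_1 \leq \frac{2q}{K} \sum_{e=1}^L \E \left[ \ind(\mbf{n}_0 < n) \sum_{s \geq \mbf{T}_{\mbf{n}_0}(e)} \ind ( \mbf{Y}_s(e) > 8\nu ) \right] .
\end{equation}
We first ignore the warm-up. Let $\tilde{u} = Wn/(L\ell)$, so $\tilde{u} \geq u > 1$ by \eqref{eqQW}. Then
\[
g(\nu) = \ell + \log \ell + \log \tilde{u} \leq 6 \ell \tilde{u}^{1/4} , \qquad q/W = u/\tilde{u} \leq \sqrt{u/\tilde{u}} .
\]
Extending the inner sum in \eqref{eqHigh} to all $s \geq 0$ and using Claim \ref{clmIndex}(iii) with $y = \nu$, we find
\[
R_1 \leq \frac{2qL}{K} \cdot \frac{21 K g(\nu)}{W} \leq 252 \rho \cdot \frac{L}{M} \tilde{u}^{-1/4} .
\]
This proves the lemma if $M \geq K$ or $\tilde{u} \geq (L/M)^4$. From now on, assume $M < K$ and $\tilde{u} < (L/M)^4$.

Let $j = \lfloor L\ell/W \rfloor$. Since $W < L$, we have $j \geq 1$ and
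\begin{equation} \label{eqJ}
\frac{\ell}{2\nu^2} \leq \frac{L\ell}{2W} \leq j \leq \frac{B}{20W} \leq \frac{B}{20q} .
\end{equation}
Let $\mc{E}$ be the event that $\mbf{n}_0 < n$ and $\mbf{T}_{\mbf{n}_0}(e) < j$ for some item $e$. We claim $\P(\mc{E}) \leq 12/B$.

On $\mc{E} \cap \{\mbf{n}_0 \leq B/(2q)\}$, there are at least $B$ clicks in the first $\min\{n,\lfloor B/(2q) \rfloor\}$ rounds. By Claim \ref{clmCheb}, this has probability at most $2/B$.

On $\mc{E} \cap \{\mbf{n}_0 > B/(2q)\}$, choose $e$ with $\mbf{T}_{\mbf{n}_0}(e) < j$. Since $2M < L$, no item is omitted twice in a row, so $e$ is displayed in at least $(\mbf{n}_0-1)/2$ warm-up rounds. It is examined in at most $j-1$ of them. In each of the others, say round $t$, some item $e'$ placed before $e$ is clicked. The ordering rule ensures $\mbf{T}_{t-1}(e') \leq \mbf{T}_{t-1}(e) \leq j-1$, so this click reveals an entry $\mbf{X}_i(e') = 1$ with $i \leq j$. Different rounds reveal different entries. Hence, by \eqref{eqJ},
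\[
\mbf{V} \triangleq \sum_{e'=1}^L \sum_{i=1}^j \mbf{X}_i(e') \geq \frac{\mbf{n}_0}{2} - j > \frac{B}{4q} - \frac{B}{20q} \geq \frac{B}{5} .
\]
On the other hand, $\sum_{e'} \bar{w}(e') \leq LW/K \leq 2W$, so $\E[\mbf{V}] \leq 2Wj \leq B/10$. The summands of $\mbf{V}$ are independent, and Claim \ref{clmCheb} gives $\P(\mbf{V} \geq B/5) \leq 10/B$. This proves $\P(\mc{E}) \leq 12/B$.

Next, we show that an item with $j$ observations is rarely overestimated. By \eqref{eqJ}, $H/j \leq 2\tilde{u}K/M \leq 2(L/M)^5$, so $\log_+(H/j) \leq 5\ell$. For $s \geq j$, it follows that $b(s)^2 \leq 20\ell/j \leq 40\nu^2$. Since $(8-\sqrt{40})^2 > 2$, Claim \ref{clmIndex}(i) gives
\[
\sum_{s \geq j} \P ( \mbf{Y}_s(e) > 8\nu ) \leq \sum_{s \geq j} \exp(-2s\nu^2) \leq \exp(-2j\nu^2) \left( 1 + \frac{1}{2\nu^2} \right) \leq \frac{3\exp(-\ell)}{2\nu^2} \leq \frac{MK}{LW} .
\]
The terms with $s < j$ in \eqref{eqHigh} appear only on $\mc{E}$, so they contribute at most $j\P(\mc{E}) \leq 1/W$ to each expectation. Using $q \leq W$ and $L < 2K$, we conclude
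\[
R_1 \leq \frac{2qL}{K} \left( \frac{1}{W} + \frac{MK}{LW} \right) \leq 4 + 2M \leq 6\rho . \qedhere
\]
\end{proof}

\begin{lem} \label{lemLow}
If $u > 1$, then $R_2 \leq 47384\rho$.
\end{lem}
\begin{proof}
For $\kappa \in (0,1]$, define
\[
\Sigma(\kappa) = \nu \, \E \left[ \sum_{t=\mbf{n}_0+1}^n \sum_{e \in \mbf{A}_t \setminus A^*} \min \{ p_{\mbf{A}_t}(e) , \kappa \} \left( \bar{\mbf{Y}}_{\mbf{T}_{t-1}(e)}(e) + \mbf{Z}(\sigma_{\mbf{A}_t}(e)) \right) \right] .
\]
Lemma \ref{lemDecomp}(ii), Claim \ref{clmIndex}(ii), and $nK/H = M$ imply
\begin{equation} \label{eqLow}
R_2 \leq 66 \, \Sigma(\exp(-W/4)) + \frac{160}{1+W} \Sigma(1) + 128 M .
\end{equation}
To bound $\Sigma(\kappa)$, set $\epsilon = \sqrt{L\ell/(\kappa nK)}$ and use
\[
y + z \leq 2\epsilon + (y-\epsilon)_+ + z^2/(4\epsilon) \quad \forall\ y,z \geq 0 .
\]
We bound the contribution of each term to the expectation.
\begin{itemize}
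\item Since $|\mbf{A}_t \setminus A^*| \leq \min\{K,M\} \leq 2KM/L$, the first contributes at most $4\kappa nKM\epsilon/L = 4M\ell/\epsilon$.
\item There are $M$ items outside $A^*$, so by Claims \ref{clmCount} and \ref{clmIndex}(iv), the second contributes at most $63Mg(\epsilon)/\epsilon$. Here $g(\epsilon) = \ell + \log \ell + \log(1/\kappa) \leq \ell(2+\log(1/\kappa))$.
\item Since $\sigma_{\mbf{A}_t}$ is injective, Claim \ref{clmIndex}(ii) shows the third contributes at most $2nK/(H\epsilon) = 2M/\epsilon$.
\end{itemize}
By \eqref{eqQW}, we also have $\nu/\epsilon = \sqrt{\kappa Wn/(L\ell)} \leq \sqrt{\kappa(1+W)u}$. Therefore,
\[
\Sigma(\kappa) \leq \frac{\nu M \ell}{\epsilon} \big( 132 + 63 \log(1/\kappa) \big) \leq 132 \rho \sqrt{\kappa(1+W)} \left( 1 + \tfrac{1}{2} \log(1/\kappa) \right) .
\]
In particular, $\Sigma(1)/(1+W) \leq 132\rho$. Writing $x = W/8$, we also get
\[
\Sigma(\exp(-W/4)) \leq 132 \rho \sqrt{1+8x} \, (1+x) \exp(-x) \leq 264 \rho (1+x)^2 \exp(-x) \leq 396 \rho ,
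\]
because $(1+x)^2\exp(-x) \leq 4\exp(-1) < 3/2$ for $x \geq 0$. Substituting into \eqref{eqLow} and using $M \leq \rho$ finishes the proof.
\end{proof}

\subsection{Proofs of Claims \ref{clmIndex}, \ref{clmCount}, and \ref{clmCheb}} \label{appClaims}

\begin{proof}[Proof of Claim \ref{clmIndex}]
We suppress $e$ and write $w = v^2$.

(i) The event has probability zero if $w = 0$, or if the sign is negative and $x \geq v$. Otherwise, let $a = (v \pm x)^2 > 0$ and $\lambda = \log(a/w)$. Since $\E[\exp(\lambda \mbf{X}_i)] = 1 + a - w \leq \exp(a-w)$, the process $\exp(s(\lambda\hat{\mbf{w}}_s - a + w))$ is a nonnegative supermartingale with initial value $1$. If $\pm(\sqrt{\hat{\mbf{w}}_s} - v) > x$, then $\lambda\hat{\mbf{w}}_s \geq \lambda a$. Furthermore, $\log y \leq y-1$ gives
\[
\lambda a - a + w = -2a \log \sqrt{w/a} - a + w \geq a - 2\sqrt{aw} + w = x^2 .
\]
On the event in question, the supermartingale thus reaches $\exp(kx^2)$. The maximal inequality for nonnegative supermartingales proves (i).

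(ii) Fix $z > 0$ and group $s$ into the blocks $[2^i,2^{i+1})$, $i \geq 0$. Since $b$ is nonincreasing, (i) gives
\[
\P(\mbf{Z} > z) \leq \sum_{i \geq 0} \exp \left( -2^i z^2 - 2^i b(2^{i+1})^2 \right) \leq \frac{4}{H^2} \sum_{i \geq 0} 4^i \exp(-2^i z^2) .
\]
The $i$-th term of the last sum is at most $\frac{8}{3}\int_{2^{i-1}}^{2^i} x\exp(-xz^2)\,dx$, so the sum is at most $8/(3z^4)$. Hence $\P(\mbf{Z} > z) \leq 16/(H^2z^4)$, and $\E[\mbf{Z}^2] \leq \int_0^\infty \min\{1,16/(Hx)^2\}\,dx = 8/H$.

(iii) If $s \geq 16g(y)/y^2$, then $\log_+(H/s) \leq g(y)$, so $b(s) \leq y/2$. For such $s$, (i) gives $\P(\mbf{Y}_s > y) \leq \exp(-sy^2/4)$, and these terms sum to at most $4/y^2$. There are at most $1 + 16g(y)/y^2$ other values of $s \geq 0$. The bound follows from $y \leq 1 \leq g(y)$.

(iv) The sum vanishes if $\epsilon \geq 1$. Otherwise, by (iii) and $g(y) \leq g(\epsilon) + 2\log(y/\epsilon)$ for $y \geq \epsilon$, it equals
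\[
\int_\epsilon^1 \sum_{s \geq 0} \P(\mbf{Y}_s > y) \, dy \leq 21 \int_\epsilon^\infty \frac{g(\epsilon) + 2\log(y/\epsilon)}{y^2} \, dy = \frac{21(g(\epsilon)+2)}{\epsilon} \leq \frac{63 g(\epsilon)}{\epsilon} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{clmCount}]
The offset and the feedback before round $t$ determine $\ind(t > \mbf{n}_0)$, $\mbf{A}_t$, and $\mbf{Y}_{\mbf{T}_{t-1}(e)}(e)$. Given this information, $e$ is examined with probability $p_{\mbf{A}_t}(e)$. We may thus replace $p_{\mbf{A}_t}(e)$ by the indicator that $e$ is examined in round $t$. Across the rounds $t > \mbf{n}_0$ in which this happens, the values $\mbf{T}_{t-1}(e)$ are distinct and at least $\mbf{T}_{\mbf{n}_0}(e)$.
\end{proof}

\begin{proof}[Proof of Claim \ref{clmCheb}]
The sum of martingale differences $\sum_i (\mbf{I}_i - \E[\mbf{I}_i | \mc{G}_{i-1}])$ has variance at most $a/2$, and it is at least $a/2$ on the stated event. Apply Chebyshev's inequality.
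\end{proof}

\section{Proof of Theorem \ref{thmLower}} \label{appLower}

Fix $q \in (0,1]$ and a policy that may observe all displayed items. We call $K \leq M$ the \textit{short case} and $K > M$ the \textit{long case}. Let $m = \min\{K,M\}$, $N = \lfloor L/m \rfloor \geq 2$, and $p = q/(4K)$. Define $\eta \in (0,1]$ by
\[
\eta^2 = \begin{cases} \min \{ 1 , N/(32np) \} & \text{in the short case,} \\ \min \{ 1 , \log(N)/(4np) \} & \text{in the long case.} \end{cases}
\]
In the short case, $NK \geq L/2$ and $\ell \leq 2$. In the long case, $K \geq L/2$ and $\ell \leq 1 + \log(N+1) \leq 4\log N$. Either way,
\begin{equation} \label{eqEta}
\eta^2 \geq \frac{1}{32} \min \left\{ 1 , \frac{L\ell}{qn} \right\} .
\end{equation}

{\bf The instances.} Choose disjoint groups $\mc{L}_1,\ldots,\mc{L}_m \subset [L]$ of size $N$. Independently draw a uniform \textit{special} item $\mbf{J}_i$ from each $\mc{L}_i$, and let $\mbf{J}$ be the set of special items. They have mean $p(1+\eta)$ in the short case and $p(1-\eta)$ in the long case. All other items have mean $p$. Every mean is at most $2p$, so $q(\bar{w}) \leq 2pK \leq q$.

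The optimal set is $\mbf{J}$ in the short case and $[L] \setminus \mbf{J}$ in the long case. Accordingly, let $\mbf{S}_t = \mbf{A}_t$ in the short case and $\mbf{S}_t = [L] \setminus \mbf{A}_t$ in the long case. In both, $|\mbf{A}_t \setminus A^*| = |\mbf{S}_t \triangle \mbf{J}|/2$, where $\triangle$ is the symmetric difference. Replacing a suboptimal item by an optimal one lowers $f$ by at least $p\eta(1-2p)^{K-1} \geq p\eta/2$. Therefore,
\begin{equation} \label{eqLowerReg}
\sum_{t=1}^n r(\mbf{A}_t) \geq \frac{p\eta}{4} \sum_{i=1}^m \mbf{D}_i(\mbf{J}_i) , \quad \text{where} \quad \mbf{D}_i(j) = \sum_{t=1}^n | (\mbf{S}_t \cap \mc{L}_i) \triangle \{j\} | .
\end{equation}

Fix $i$ and condition on the special items of the other groups. For $j \in \mc{L}_i$, let $\P_j$ be the law when $\mbf{J}_i = j$. Let $\P_0$ be the law when all items of $\mc{L}_i$ have mean $p$, and let $\E_0$ be its expectation. Define $\mc{F}_j = \{\mbf{D}_i(j) < n\}$. By the triangle inequality, $\mbf{D}_i(j) + \mbf{D}_i(j') \geq 2n$ for $j \neq j'$. The events $\mc{F}_j$ are thus disjoint, and $\sum_j \P_0(\mc{F}_j) \leq 1$. We will show
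\begin{equation} \label{eqTest}
\frac{1}{N} \sum_{j \in \mc{L}_i} \P_j(\mc{F}_j) \leq \frac{6}{7} .
\end{equation}
This implies $\E[\mbf{D}_i(\mbf{J}_i)] \geq n/7$. By \eqref{eqLowerReg}, \eqref{eqEta}, and $m/K \geq M/L$, the regret averaged over the instances is then at least
\[
\frac{p \eta m n}{28} = \frac{m}{K} \cdot \frac{qn\eta}{112} \geq \frac{\rho(qn)}{112\sqrt{32}} \geq \frac{\rho(qn)}{640} .
\]
Some instance has regret at least this average, so it remains to prove \eqref{eqTest}.

{\bf Long case.} View $\P_j$ and $\P_0$ as laws of the seed and the full table $\{\mbf{w}_t(e)\}_{t \in [n], e \in [L]}$. They differ only in the $n$ entries of item $j$, so
\[
\E_0 \left[ \left( \frac{d\P_j}{d\P_0} \right)^2 \right] = \left( 1 + \frac{p\eta^2}{1-p} \right)^n \leq \exp(2np\eta^2) \leq \sqrt{N} .
\]
By Cauchy-Schwarz, $\P_j(\mc{F}_j) \leq N^{1/4}\sqrt{\P_0(\mc{F}_j)}$. Jensen's inequality now bounds the left side of \eqref{eqTest} by $N^{-1/4} \leq 2^{-1/4} < 6/7$.

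{\bf Short case.} We use the stopping device of \citet{toprank}. Let $\tau$ be the largest $t \in \{0,\ldots,n\}$ with $\sum_{s \leq t} |\mbf{A}_s \cap \mc{L}_i| \leq 2n$. Whether $\tau \geq t$ is known before the feedback of round $t$ arrives. Let $\P_j^\tau$ and $\P_0^\tau$ be the laws of the transcript formed by the seed and the values $\mbf{w}_t(e)$ for $e \in \mbf{A}_t$ and $t \leq \tau$. On $\mc{F}_j$, we have $\sum_{t \leq n} |\mbf{A}_t \cap \mc{L}_i| \leq n + \mbf{D}_i(j) < 2n$, so $\tau = n$. Hence $\mc{F}_j$ is determined by this transcript.

The Bernoulli relative entropy satisfies $d(a,a') \leq (a-a')^2/(a'(1-a'))$, by $\log y \leq y-1$. Since $p \leq p(1+\eta) \leq 1/2$, we get $d(p,p(1+\eta)) \leq 2p\eta^2$. The chain rule for relative entropy gives
\[
\sum_{j \in \mc{L}_i} \mathrm{KL} ( \P_0^\tau \, \| \, \P_j^\tau ) = d(p,p(1+\eta)) \, \E_0 \left[ \sum_{t \leq \tau} |\mbf{A}_t \cap \mc{L}_i| \right] \leq 4np\eta^2 .
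\]
By the inequalities of Pinsker and Jensen, the left side of \eqref{eqTest} is at most
\[
\frac{1}{N} + \sqrt{\frac{2np\eta^2}{N}} \leq \frac{1}{2} + \frac{1}{4} < \frac{6}{7} .
\]
This establishes \eqref{eqTest} in both cases and completes the proof. \qed

\end{document}
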